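\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\sem}[2]{\mathcal{#1}\llbracket #2\rrbracket}
\newcommand{\To}{\Rightarrow}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\order}{\mathsf{order}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Not}{\mathit{Not}}
\newcommand{\Ge}{\mathit{Ge}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{Higher-Order Constrained Clauses Beyond the Horn Fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability of higher-order constrained Horn clauses is known to be the same
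in the standard, monotone and Henkin semantics, and to reduce to the evaluation
of a monotone logic program. We remove the Horn hypothesis. We consider clauses
over relational sorts whose bodies are positive and whose heads are existentially
quantified disjunctions of unknowns applied to variables. Such a clause is
\emph{separated} if its head repeats no relational argument and no head atom with
an existentially quantified argument has a relational argument. We show that,
over every background structure, the three semantics agree on the satisfiability
of separated systems. From a finite separated system without universal
quantifiers in bodies or existential quantifiers in heads, we compute in
polynomial time a logic program, at most one order higher, whose least fixed
point determines satisfiability. Separation is sharp: over the integers, any other
head with pairwise distinct unknowns, used once alongside Horn clauses, defines
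negation and makes the standard semantics differ from the other two. Finally,
finite separated systems of order $k$ capture $(k-1)$-NEXPTIME on ordered finite
structures, so the rise in order is unavoidable unless this class equals
$(k-1)$-EXPTIME.
\end{abstract}

\section{Introduction}\label{sec:intro}

Higher-order constrained Horn clauses were introduced by \citet{cor17} as a
logical language for safety problems about functional programs. Their central
theorem says that a system of such clauses is solvable in the standard semantics
iff it is solvable using only hereditarily monotone relations, iff the least
fixed point of an associated logic program refutes the goal. \citet{ow19}
extended the equivalence to Henkin semantics and gave a refutationally complete
proof system. Both developments build a model by iterating a one-step consequence
operator, and so both need each clause to have at most one conclusion.

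In first-order verification that restriction is often dropped. Existential
conclusions are used for branching-time properties \citep{bpr13}, and disjunctive
conclusions for relational properties \citep{utk21}. This paper determines which
conclusions of these kinds can be admitted at higher order.

As an illustration, suppose that producers of integers are to be connected to
consumers, and that we want an admission policy for each kind of component.
Describe a producer by the set $p$ of its outputs and a consumer by the set $q$
of the inputs on which it fails. The unknowns
$P,Q:(\mathsf{int}\to o)\to o$ say which producers and which consumers are
rejected:
\[
\begin{array}{l}
\forall p\,q.\ (\exists n.\ p\,n\wedge q\,n)\To P\,p\vee Q\,q\\[2pt]
\forall p.\ P\,(\lambda n.\,p\,(n-2))\To P\,p\\[2pt]
P\,(\lambda n.\,n=0)\wedge P\,(\lambda n.\,n=1)\To\false\\[2pt]
Q\,(\lambda n.\,n=10)\To\false
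\end{array}
\]
By the first clause, if a pair of components can fail then one of the two is
rejected. By the second, an admitted producer stays admitted when $2$ is added to
its outputs. The other two require us to admit one of two given producers, and a
given consumer. One solution is
\[
P\mapsto\lambda p.\,\exists m.\,p\,(2m),\qquad
Q\mapsto\lambda q.\,\exists m.\,q\,(2m+1).
\]
The first clause is not Horn, and the choice it leaves open is between
higher-order facts. It cannot simply be delegated to the first-order background
theory.

\paragraph{Independence of the semantics.}
Some disjunctions are certainly harmful. For $X,Y:o\to o$, the clauses
\begin{equation}\label{eq:bad}
\forall b.\ \true\To X\,b\vee Y\,b,\qquad X\,\true\To\false,\qquad
Y\,\false\To\false
\end{equation}
force $X$ to be negation, so they have a standard model and no monotone one.
Here the two disjuncts share the relational variable $b$, whereas in the policy
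example each has a variable of its own. An existential quantifier is a disjunction
too, and $\exists n.\,X\,b\,n$ shares $b$ in the same way. We call a clause
\emph{separated} when its head repeats no relational argument and its existential
variables occur only in atoms whose arguments are all individuals.

Theorem~\ref{thm:invariance} shows that, over any background structure, a
separated system has a standard model iff it has a monotone model, iff it has a
Henkin model. Bodies must be free of negation outside constraints, but they may
quantify universally as well as existentially, over individuals and over
relations of any order. The proof uses no consequence operator. It moves a
counterexample to a clause from one semantics to another, one disjunct at a time.

\paragraph{Existence of a canonical program.}
With disjunction, even the monotone semantics lacks least models. Nevertheless,
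the reduction to a least fixed point survives. Given a finite separated system with no
universal quantifiers in bodies and no existential quantifiers in heads,
Theorem~\ref{thm:program} constructs in polynomial time a logic program of one
equation, together with a goal, such that the system is satisfiable iff the least
fixed point refutes the goal. The construction is the same for all background
structures and raises the order by at most one.

\paragraph{Expressibility and its limits.}
Separation is the exact condition for the heads that we consider. Take any head
with pairwise distinct unknowns that is not separated. Theorem~\ref{thm:sharp}
shows that, over the integers, one clause with this head, together with Horn
clauses, can express every sentence of relational higher-order logic. The
standard semantics then differs from both the monotone and the Henkin semantics,
and unsatisfiability is not semi-decidable. On the other side of the boundary,
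Theorem~\ref{thm:capture} measures what has been gained. On ordered finite
structures, finite separated systems of order $k$ define exactly the properties in
$(k-1)$-NEXPTIME, while Horn systems of that order stay within $(k-1)$-EXPTIME.

\medskip
Sections~\ref{sec:logic} and~\ref{sec:clauses} define the logic and the clauses.
Sections~\ref{sec:models}, \ref{sec:program} and~\ref{sec:express} take up the
three topics above in turn. Section~\ref{sec:related} compares the results with
earlier work and Section~\ref{sec:conclusion} lists what remains open. One coding
argument is left to the appendix.

\section{Higher-order logic}\label{sec:logic}

\paragraph{Sorts.}
There is a sort $\iota$ of individuals and a sort $o$ of propositions.
\emph{Argument sorts} $\tau$ and \emph{relational sorts} $\rho$ are given by
\[
\tau::=\iota\mid\rho\qquad\qquad\rho::=o\mid\tau\to\rho.
\]
Thus every relational sort has the form $\tau_1\to\cdots\to\tau_l\to o$ with
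$l\ge0$. We put $\order(\iota)=\order(o)=1$ and
$\order(\tau\to\rho)=\max(\order(\tau)+1,\order(\rho))$.

\paragraph{Terms.}
Fix a first-order signature $\Sigma$ and a set of first-order $\Sigma$-formulas
$\varphi$, the \emph{constraints}, closed under substitution. We assume that it
contains $\true$, $\false$, $x=y$ and $x\ne y$; these can always be added. The
\emph{terms} are the well-sorted expressions
\[
M::=x\mid\varphi\mid M\wedge M\mid M\vee M\mid\neg M\mid\exists x{:}\tau.\,M\mid
\forall x{:}\tau.\,M\mid\lambda x{:}\tau.\,M\mid M\,M\mid M\,t
\]
where $x$ in the first alternative is a relational variable and $t$ is a
first-order $\Sigma$-term. Connectives and quantifiers apply to \emph{formulas},
that is, terms of sort $o$. A term is \emph{positive} if it has no $\neg$ outside
constraints. It is a \emph{goal term} if it also has no $\forall$ outside
constraints. At each relational sort we write $\bot$ and $\top$ for
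$\lambda\bar z.\,\false$ and $\lambda\bar z.\,\true$, and also for their values.

\paragraph{Frames.}
Let $A$ be a non-empty $\Sigma$-structure. Suppose we are given sets
$\sem F\tau$, where $\sem F\iota$ is the universe of $A$, $\sem Fo=\{0,1\}$, and
$\sem F{\tau\to\rho}$ is a non-empty set of functions from $\sem F\tau$ to
$\sem F\rho$. The value $\sem FM(\theta)$ of a term under a valuation $\theta$ is
defined by the usual recursion, in which bound variables range over the sets
$\sem F\tau$. An abstraction has a value only if the function it describes
belongs to the appropriate set.

For a class $L$ of terms, $\mathcal F$ is an \emph{$L$-frame over $A$} if every
term of $L$ has a value under every valuation. When $L$ is the class of all
terms, we speak of a \emph{Henkin frame} \citep{henkin50}. Individuals are ordered
by equality, truth values by $0\le1$, and functions, tuples and valuations
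pointwise. A frame is \emph{complete} if each $\sem F\rho$ is closed under
arbitrary pointwise joins.

The \emph{standard}, \emph{monotone} and \emph{continuous} frames $\mathcal S$,
$\mathcal M$ and $\mathcal C$ contain, at each arrow sort, respectively all
functions, all monotone functions, and all functions preserving directed joins.
The standard frame is a complete Henkin frame. For the other two we recall the
following well-known facts.

\begin{lemma}\label{lem:frames}
$\mathcal M$ is a complete frame for the positive terms, whose values are monotone
in the valuation. $\mathcal C$ is a complete frame for the goal terms, whose
values are continuous in the valuation.
\end{lemma}
\begin{proof}
Pointwise joins and meets of monotone maps are monotone. Pointwise joins and
finite meets of continuous maps into $\{0,1\}$ are continuous. This gives
completeness, and it covers the connectives and quantifiers in an induction on
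terms. Constraints and first-order terms depend only on discretely ordered
variables. The cases of variables, application and abstraction follow from the
cartesian closure of posets with monotone maps, and of directed-complete posets
with continuous maps.
\end{proof}

\section{Separated clauses}\label{sec:clauses}

\paragraph{Clauses.}
Fix a set $\Delta$ of relational variables, the \emph{unknowns}. A \emph{clause}
has the form
\begin{equation}\label{eq:clause}
\forall\bar x.\ G\To\exists\bar y.\ B_1\vee\cdots\vee B_n\qquad(n\ge0).
\end{equation}
The variables $\bar x\bar y$ are pairwise distinct, lie outside $\Delta$, and may
have any argument sorts. The \emph{body} $G$ is a positive formula whose free
variables are in $\Delta$ or $\bar x$. Each \emph{atom} $B_i$ of the \emph{head}
is a formula $X\,u_1\cdots u_l$, where $X\in\Delta$ and each \emph{argument} $u_j$
is among $\bar x\bar y$. The empty disjunction is $\false$.

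\paragraph{Separation.}
The clause, or its head, is \emph{separated} if:
\begin{enumerate}[(S1)]
\item no relational variable occurs twice as an argument in the head; and
\item an atom with an argument from $\bar y$ has no argument of relational sort.
\end{enumerate}
Individual variables may be shared freely, and an unknown may head several atoms.
The clause is \emph{finitary} if $G$ is a goal formula and $\bar y$ is empty. It
is \emph{Horn} if it is finitary and separated and $n\le1$.

\paragraph{Systems.}
A \emph{system} $\Gamma$ is a set of clauses; for a finite system we take $\Delta$
to be finite. A system is separated, finitary or Horn if all its clauses are. It
has \emph{order at most $k$} if its bound variables have order at most $k$ and its
unknowns have order at most $k+1$. A \emph{model} of $\Gamma$ in a frame is a
valuation of $\Delta$ under which every clause holds, with $\bar x$ and $\bar y$
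ranging over that frame.

A problem $\langle\Delta,D,G\rangle$ of \citet{cor17} is solvable when the Horn
system consisting of the clauses of $D$ and $G\To\false$ has a standard model over
every model of the background theory. Our equivalences hold for each background
structure separately. They therefore apply whether one quantifies universally or
existentially over the models of a theory.

\begin{example}\label{ex:noleast}
The policy system of the introduction is separated, finitary and of order $2$.
Its first three clauses have two monotone models obtained from the displayed
solution by keeping or exchanging the roles of even and odd numbers. The set
$\{0\}$ is outside $Q$ in one and outside $P$ in the other. A valuation below
both therefore violates the first clause at $p=q=\{0\}$, so these three clauses
have no least monotone model.
\end{example}

\section{Monotone and Henkin models}\label{sec:models}

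Example~\ref{ex:noleast} shows that we cannot compare two semantics by comparing
their least models. We shall instead translate an arbitrary model. Throughout this
section $L$ is either the class of goal terms or the class of positive terms,
$\mathcal E$ and $\mathcal F$ are $L$-frames over the same structure $A$, and
$\mathcal F$ is complete. Models will be moved from $\mathcal E$ to $\mathcal F$.

\subsection{Relating two frames}

Define ${\preceq}\subseteq\sem F\tau\times\sem E\tau$ by induction on $\tau$. At
$\iota$ it is equality. At a relational sort,
\[
r\preceq s\quad\text{iff}\quad r(\bar a)\le s(\bar b)
\text{ for all full argument tuples }\bar a\preceq\bar b.
\]
Tuples and valuations are related componentwise. Equivalently, $\preceq$ is $\le$
at $o$, and at $\tau\to\rho$ it relates the functions that send related arguments
to related results. Note that $\bot\preceq s$ and $r\preceq\top$ always hold. This
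is a two-frame version of the logical relation of \citet[Definition~19]{ow19}.

\begin{lemma}\label{lem:fundamental}
If $M\in L$ and $\theta\preceq\eta$, then $\sem FM(\theta)\preceq\sem EM(\eta)$.
\end{lemma}
\begin{proof}
We use induction on $M$. The valuations agree on individuals, so constraints and
first-order terms have the same values on both sides. Variables, applications and
abstractions are handled by the definition of $\preceq$, and $\wedge$ and $\vee$
are monotone.

Suppose $\exists x.\,N$ holds under $\theta$, with witness $a$. Let $b=a$ if $x$
is an individual variable and $b=\top$ otherwise. Then $a\preceq b$, so $b$ is a
witness under $\eta$. Suppose $\forall x.\,N$ holds under $\theta$, and let $b$ be
any value for $x$ in $\mathcal E$. Let $a=b$ if $x$ is an individual variable and
$a=\bot$ otherwise. Then $a\preceq b$ and $N$ holds at $a$, so $N$ holds at $b$.
\end{proof}

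For $s\in\sem E\rho$, put
\[
\U(s)=\bigvee\{r\in\sem F\rho\mid r\preceq s\}.
\]
This belongs to $\sem F\rho$ by completeness. We apply $\U$ to valuations of
$\Delta$ pointwise.

\begin{lemma}\label{lem:U}
Let $s\in\sem E\rho$.
\begin{enumerate}[(i)]
\item $\U(s)\preceq s$.
\item If $r\in\sem F\rho$ and $r\not\le\U(s)$, then there are tuples
$\bar a\preceq\bar b$ with $r(\bar a)=1$ and $s(\bar b)=0$.
\item If all arguments of $\rho$ are individuals, then $\U(s)=s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because the join is pointwise. In (ii) we have $r\not\preceq s$,
which is the assertion. In (iii), $\preceq$ is pointwise inclusion, so
$\U(s)\le s$ by (i). If $s(\bar n)=1$, then the singleton $\{\bar n\}$ is included
in $s$. It lies in $\mathcal F$, being a value of
$\lambda\bar z.\,\bigwedge_jz_j=x_j$. Hence $\U(s)(\bar n)=1$.
\end{proof}

\subsection{Transfer of models}

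We now show that $\U$ preserves models. Suppose that a clause fails in
$\mathcal F$. For each atom of its head, Lemma~\ref{lem:U}(ii) will supply
arguments at which that atom also fails in $\mathcal E$. Separation ensures that
the choices made for different atoms do not conflict.

\begin{lemma}[Transfer]\label{lem:transfer}
If $\beta$ is a model in $\mathcal E$ of a separated clause with body in $L$, then
$\U(\beta)$ is a model of that clause in $\mathcal F$.
\end{lemma}
\begin{proof}
Write the clause as in \eqref{eq:clause} and put $\alpha=\U(\beta)$. Suppose that
some $\mathcal F$-valuation $\theta_0$ of $\bar x$ makes the body true and the
head false under $\alpha$. Number the atoms so that $B_1,\ldots,B_m$ are those
with a relational argument. By (S2) they contain no variable of $\bar y$, so each
is false under $\alpha,\theta_0$. Let $V_i$ be the set of relational arguments of
$B_i$. By (S1) these sets are pairwise disjoint.

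For $i=1,\ldots,m$ we construct an $\mathcal F$-valuation $\theta_i$ of $\bar x$
and an $\mathcal E$-valuation $\eta_i$ of $V_i$ such that:
\begin{enumerate}[(a)]
\item $\theta_i$ agrees with $\theta_{i-1}$ outside $V_i$, and $G$ is true under
$\alpha,\theta_i$;
\item $\theta_i(u)\preceq\eta_i(u)$ for all $u\in V_i$;
\item $B_i$ is false under $\beta$, $\eta_i$ and the values that $\theta_0$ gives
to individual variables.
\end{enumerate}
Let $B_i=X\,u_1\cdots u_l$. Let $z_j$ be the variable $u_j$ itself when $u_j$ is
relational, and a fresh variable otherwise. The $z_j$ are distinct by (S1). The
term
\[
\lambda z_1\cdots z_l.\ G\wedge\bigwedge_{j\,:\,u_j\text{ individual}}z_j=u_j
\]
belongs to $L$; note that it binds the occurrences in $G$ of the variables in
$V_i$. Let $r$ be its value in $\mathcal F$ under $\alpha,\theta_{i-1}$. Since $G$
is true under $\alpha,\theta_{i-1}$, the relation $r$ is true of the tuple
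$\theta_{i-1}(\bar u)$. No earlier step changed this tuple, so
$\alpha(X)=\U(\beta(X))$ is false of it. Lemma~\ref{lem:U}(ii) gives
$\bar a\preceq\bar b$ with $r(\bar a)=1$ and $\beta(X)(\bar b)=0$.

At each individual position, the equations in the term force
$b_j=a_j=\theta_0(u_j)$. At each relational position, set $\theta_i(u_j)=a_j$ and
$\eta_i(u_j)=b_j$. Elsewhere let $\theta_i$ agree with $\theta_{i-1}$. Then (a),
(b) and (c) follow respectively from $r(\bar a)=1$, from $\bar a\preceq\bar b$ and
from $\beta(X)(\bar b)=0$.

Now let $\eta$ be the $\mathcal E$-valuation of $\bar x$ that agrees with $\eta_i$
on $V_i$, agrees with $\theta_0$ on individual variables, and sends every other
variable to $\top$. As the $V_i$ are disjoint, $\eta$ is well defined and
$\theta_m\preceq\eta$. Also $\alpha\preceq\beta$ by Lemma~\ref{lem:U}(i). So $G$
is true under $\beta,\eta$ by Lemma~\ref{lem:fundamental}.

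The atoms $B_1,\ldots,B_m$ are false under $\beta,\eta$ by (c). The remaining
atoms have only individual arguments, and are false under $\alpha,\theta_0$ for
every choice of $\bar y$. By Lemma~\ref{lem:U}(iii) the same is true under
$\beta,\eta$. Thus $\beta$ violates the clause, a contradiction.
\end{proof}

\begin{theorem}\label{thm:invariance}
Let $\Gamma$ be a separated system, finite or infinite, with bodies in $L$, and
let $A$ be any structure. If $\Gamma$ has a model in some $L$-frame over $A$, then
it has a model in every complete $L$-frame over $A$. In particular, the following
are equivalent over $A$:
\begin{enumerate}[(i)]
\item $\Gamma$ has a standard model;
\item $\Gamma$ has a monotone model;
\item $\Gamma$ has a model in some Henkin frame.
\end{enumerate}
If the bodies are goal formulas, these are also equivalent to the existence of a
continuous model.
\end{theorem}
\begin{proof}
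The map $\U$ does not depend on the clause, so the first assertion follows from
Lemma~\ref{lem:transfer}. For the rest, every Henkin frame is an $L$-frame,
$\mathcal S$ is a complete Henkin frame, and Lemma~\ref{lem:frames} applies to
$\mathcal M$ and $\mathcal C$.
\end{proof}

In particular, a calculus that is sound and complete for Henkin frames refutes a
separated system together with a first-order theory exactly when the system has no
standard model over any model of that theory. When heads are free of quantifiers,
the role of the least model passes to the minimal ones.

\begin{corollary}
Let $\Gamma$ be a separated system without existential quantifiers in heads, and
let $G$ be a positive formula with free variables in $\Delta$. Over any structure,
some standard model of $\Gamma$ refutes $G$ iff some minimal monotone model of
$\Gamma$ does.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:invariance} to $\Gamma\cup\{G\To\false\}$. Since the value
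of $G$ in $\mathcal M$ is monotone, it remains to find a minimal model below a
given monotone model. By Zorn's lemma it suffices to show that the pointwise meet
of a non-empty chain of models is a model. An instance of a body that is true in
the meet is true throughout the chain. If each of the finitely many head atoms
were false in some member of the chain, then all would be false in a single
member, which is impossible. So some atom is true throughout the chain, and hence
in the meet.
\end{proof}

\section{Canonical programs}\label{sec:program}

A \emph{logic program} $P$ is a finite list of equations $R=M$, one for each of
its unknowns, where each $M$ is a goal term. By Lemma~\ref{lem:frames} it has a
least fixed point $\sem MP$ in the monotone frame, and this is also its least
prefixed point. In this section we reduce a finite, finitary, separated system
$\Gamma$ to the evaluation of such a program.

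The program will take a candidate valuation of $\Delta$ as an \emph{argument} and
try to show that no model lies above it. To do so, it finds a clause instance with
a true body and, for each atom of the head, calls itself with that atom made true.
A disjunction in a head thus becomes a conjunction in a body.

The obstacle is the operation of making $X\,a$ true. It replaces $X$ by
$\lambda z.\,X\,z\vee a\le z$, which is antitone in $a$ and so cannot be written as
a goal term when $a$ is a relation. We overcome this by building each argument $a$
together with a test for lying above $a$. In the continuous frame, it is enough to
do so for arguments that can be built in finitely many steps.

\subsection{Finite elements}

For a tuple $\bar c$, the \emph{step} $\up\bar c$ is the relation that is true of
$\bar z$ iff $\bar c\le\bar z$. Define the \emph{finite} elements of $\mathcal C$
by induction on the sort. Every individual is finite. A relation is finite if it
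is a finite, possibly empty, join of steps $\up\bar c$ whose components are finite.
An element is \emph{compact} if, whenever it is below a directed join, it is below
one of the members. The next fact is standard domain theory.

\begin{lemma}\label{lem:finite}
The finite elements of sort $\tau$ are compact members of $\sem C\tau$. Every
member of $\sem C\tau$ is the directed join of the finite elements below it.
\end{lemma}
\begin{proof}
This is trivial at $\iota$. Assume it for the argument sorts of a relational sort.
If $\bar c$ is finite, its components are compact, so $\up\bar c$ is continuous.
For continuous $r$ we have
\begin{equation}\label{eq:step}
\up\bar c\le r\quad\text{iff}\quad r(\bar c)=1.
\end{equation}
Hence these steps, and their finite joins, are compact. The finite elements below
$r$ are closed under finite joins. If $r(\bar z)=1$, then continuity and the
induction hypothesis give a finite $\bar c\le\bar z$ with $r(\bar c)=1$. So $r$ is
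the join of the finite steps below it.
\end{proof}

\subsection{The program of a system}

Let $\Gamma$ be finite and finitary. We may assume that distinct clauses quantify
over distinct variables.

\paragraph{Registers.}
Each variable in the prefix $\forall\bar x$ of a clause is a \emph{register}, of
the same sort. A register $v$ of sort $\tau_1\to\cdots\to\tau_l\to o$ has as its
children further registers $v.1,\ldots,v.l$, of sorts $\tau_1,\ldots,\tau_l$. The
registers form a finite forest. For each register $v$ of sort $\tau$ we take two
variables, its \emph{content} $a_v:\tau$ and its \emph{test} $t_v:\tau\to o$. For
registers $\bar w=w_1\cdots w_l$ and a term $M$ with matching argument sorts, put
\[
M\oplus\bar w\;=\;\lambda z_1\cdots z_l.\ M\,\bar z\vee
(t_{w_1}\,z_1\wedge\cdots\wedge t_{w_l}\,z_l).
\]

\paragraph{The equation.}
Let $\bar s$ list the variables of $\Delta$ and all the $a_v$ and $t_v$. Let $R$
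be a new unknown such that $R\,\bar s$ is a formula. We write $R[x:=M,\ldots]$ for
$R\,\bar s$ with the indicated simultaneous replacements. The program $P_\Gamma$
is the single equation $R=\lambda\bar s.\,E$, where $E$ is the disjunction of the
following goal formulas:
\[
\begin{array}{lll}
\textsf{(Set)}&\exists n.\ R[a_v:=n,\ t_v:=\lambda z.\,z=n]
 &v\text{ individual}\\[3pt]
\textsf{(Reset)}&R[a_v:=\bot,\ t_v:=\top]&v\text{ relational}\\[3pt]
\textsf{(Grow)}&R[a_v:=a_v\oplus(v.1\cdots v.l),\
 t_v:=\lambda z.\,t_v\,z\wedge z\,a_{v.1}\cdots a_{v.l}]
 &v\text{ relational}\\[3pt]
\textsf{(Split)}&G[a_x/x]_{x\in\bar x}\wedge
 \bigwedge_{i=1}^nR[X_i:=X_i\oplus\bar u_i]
\end{array}
\]
There is one formula \textsf{(Split)} for each clause
$\forall\bar x.\,G\To X_1\,\bar u_1\vee\cdots\vee X_n\,\bar u_n$ of $\Gamma$.

\paragraph{The goal.}
The goal $G_\Gamma$ is $\exists n.\,R[\ldots]$, in which every variable of
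$\Delta$ is replaced by $\bot$, and $(a_v,t_v)$ is replaced by
$(n,\lambda z.\,z=n)$ for individual $v$ and by $(\bot,\top)$ for relational $v$.
Let $\Gamma^h$ be the Horn system consisting of $\forall\bar s.\,E\To R\,\bar s$
and $G_\Gamma\To\false$. Its only unknown is $R$.

\subsection{Correctness}

We work in $\mathcal C$ and write the arguments of $R$ as $(\gamma,\xi)$, where
$\gamma$ is a valuation of $\Delta$ and $\xi$ is a valuation of the register
variables. Call $\xi$ \emph{exact} if, for every $v$, the content $\xi(a_v)$ is
finite and $\xi(t_v)=\up\xi(a_v)$. In that case the value of $M\oplus\bar w$ is
the join of the value of $M$ with $\up\bar c$, where $\bar c$ lists the contents
of $\bar w$. A \emph{move} is a change to $\xi$ as prescribed by \textsf{(Reset)},
by \textsf{(Grow)}, or by \textsf{(Set)} with some value for $n$.

\begin{lemma}\label{lem:moves}
Moves preserve exactness. Starting from an exact valuation, any finite element of
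the right sort can be made the content of a register $v$ by finitely many moves
that affect only $v$ and its descendants.
\end{lemma}
\begin{proof}
Preservation is clear for \textsf{(Set)} and \textsf{(Reset)}. For
\textsf{(Grow)}, it follows from \eqref{eq:step} that $a\vee\up\bar c\le z$ iff
$a\le z$ and $z(\bar c)=1$. The second claim is proved by induction on the sort.
An individual is loaded by \textsf{(Set)}. To load a finite join of steps, apply
\textsf{(Reset)}; then, for each step $\up\bar c$ in turn, load $\bar c$ into the
children of $v$ and apply \textsf{(Grow)}.
\end{proof}

\begin{lemma}\label{lem:program}
Over any structure, a finite, finitary system $\Gamma$ has a continuous model iff
$\Gamma^h$ has one.
\end{lemma}
\begin{proof}
Let $\alpha$ be a continuous model of $\Gamma$. Put $R_0=\bot$ and
$R_{j+1}=\sem C{\lambda\bar s.\,E}(R\mapsto R_j)$. By Lemma~\ref{lem:frames}, the
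join of this chain is a fixed point. To see that it refutes $G_\Gamma$, we show by
induction on $j$ that
\[
R_j(\gamma,\xi)=0\quad\text{whenever $\gamma\le\alpha$ and $\xi$ is exact.}
\]
This is trivial for $j=0$. In the inductive step, the disjuncts of $E$ that
describe moves are false by Lemma~\ref{lem:moves} and the induction hypothesis.
Consider a disjunct \textsf{(Split)} whose first conjunct is true. The body of the
clause is then true under $\gamma$ at the register contents, and so it is true
there under $\alpha$. Hence $\alpha(X_i)(\bar c)=1$ for some $i$, where $\bar c$
lists the contents of $\bar u_i$. By \eqref{eq:step},
$\gamma(X_i)\vee\up\bar c\le\alpha(X_i)$. The $i$th recursive call is therefore
false by the induction hypothesis.

Conversely, let $r$ be the value of $R$ in a continuous model of $\Gamma^h$.
Whenever $r(\gamma,\xi)=0$, every disjunct of $E$ is false at $(\gamma,\xi)$. In
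particular, the equation $r(\gamma,\xi)=0$ is preserved by moves.

Fix an individual $n$ and let $\xi_0$ be the corresponding exact valuation in
$G_\Gamma$. It can be reached from any register valuation by \textsf{(Set)} and
\textsf{(Reset)}. The set $\{\gamma\mid r(\gamma,\xi_0)=0\}$ contains the least
valuation, because $G_\Gamma$ is false. It is closed under joins of non-empty
chains, because $r$ is continuous. By Zorn's lemma it has a maximal element
$\gamma$. We claim that $\gamma$ is a model of $\Gamma$.

Suppose that the body of a clause
$\forall\bar x.\,G\To\bigvee_iX_i\,\bar u_i$ is true under $\gamma,\theta$. By
Lemmas~\ref{lem:frames} and~\ref{lem:finite}, it is true under $\gamma,\theta'$
for some $\theta'\le\theta$ with finite values. The registers $\bar x$ are the
roots of disjoint trees. So, by Lemma~\ref{lem:moves}, we can move from $\xi_0$ to
an exact $\xi$ with $\xi(a_x)=\theta'(x)$ for all $x\in\bar x$.

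Then $r(\gamma,\xi)=0$, so the disjunct \textsf{(Split)} for this clause is false,
although its first conjunct is true. Hence there is an $i$ with
$r(\gamma',\xi)=0$, where $\gamma'$ is obtained from $\gamma$ by joining
$\up\theta'(\bar u_i)$ to $\gamma(X_i)$. Moving back gives $r(\gamma',\xi_0)=0$,
and so $\gamma'=\gamma$ by maximality. Thus $\gamma(X_i)$ is true of
$\theta'(\bar u_i)$ and, being monotone, of $\theta(\bar u_i)$.
\end{proof}

Lemma~\ref{lem:program} does not use separation. That hypothesis is needed to
pass between the continuous frame and the standard one.

\begin{theorem}\label{thm:program}
Let $\Gamma$ be a finite, finitary, separated system of order at most $k$. The
program $P_\Gamma$ and the goal $G_\Gamma$ are computable from $\Gamma$ in
polynomial time, and the Horn system $\Gamma^h$ has order at most $k+1$. Over
every structure, $\Gamma$ has a standard model iff $\Gamma^h$ has a standard
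model, iff
\[
\sem M{G_\Gamma}(\sem M{P_\Gamma})=0.
\]
\end{theorem}
\begin{proof}
With sorts written out in the input, the number of registers is linear in the size
of $\Gamma$. So $E$ has linearly many disjuncts, each of polynomial size. The
variables in $\Delta$ and the tests have order at most $k+1$, the other bound
variables have order at most $k$, and $R$ has order at most $k+2$.

By Theorem~\ref{thm:invariance}, standard, monotone and continuous satisfiability
coincide for $\Gamma$, and likewise for $\Gamma^h$. Lemma~\ref{lem:program}
connects the two systems. Finally, a monotone model of $\Gamma^h$ is a prefixed
point of $P_\Gamma$ that refutes $G_\Gamma$. By monotonicity, one exists iff the
least prefixed point refutes $G_\Gamma$.
\end{proof}

\begin{corollary}\label{cor:re}
Over a structure with a decidable first-order theory, it is semi-decidable whether
a finite, finitary, separated system has no standard model.
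\end{corollary}
\begin{proof}
The least continuous prefixed point of $P_\Gamma$ is $\bigvee_jR_j$. By
Theorem~\ref{thm:invariance}, Lemma~\ref{lem:program} and continuity, $\Gamma$ has
no standard model iff $G_\Gamma$ is true at some $R_j$. Each $R_j$ is the value of
a closed goal term, obtained by unfolding. Substitute this term in $G_\Gamma$,
replace each subterm $\exists x{:}\rho.\,M$ by $M[\top/x]$, and $\beta$-normalise.
These operations preserve the value in $\mathcal C$. The result is a first-order
sentence, whose truth can be decided.
\end{proof}

\section{Expressibility}\label{sec:express}

We now ask whether the hypothesis of separation in Theorem~\ref{thm:invariance},
or the rise in order in Theorem~\ref{thm:program}, could be avoided.

\subsection{Heads that are not separated}

Separation depends only on the pattern of variables in a head, and not on the
names of the unknowns. We represent a pattern by a head whose atoms have pairwise
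distinct unknowns; this excludes redundant heads such as $X\,p\vee X\,p$. The
behaviour of \eqref{eq:bad} turns out to be shared by every pattern that is not
separated.

\begin{lemma}\label{lem:not}
Suppose that $\Sigma$ has a constant $0$ and that $A$ has at least two elements.
Let $H$ be a head with pairwise distinct unknowns that is not separated. There are
a finite system $N_H$, consisting of $\forall\bar x.\,\true\To H$ and Horn clauses,
and a goal term $\Not:o\to o$ over its unknowns, such that:
\begin{enumerate}[(i)]
\item $N_H$ has a model in every Henkin frame over $A$;
\item in every model of $N_H$, in any frame over $A$ for the goal terms, $\Not$
denotes negation.
\end{enumerate}
\end{lemma}
\begin{proof}
For a formula $b$ and a variable $u$, let $b_u$ be the term $\lambda\bar z.\,b$ of
the same sort as $u$ if $u$ is relational, and let it be $0$ otherwise. For an
atom $B$, let $B\langle b\rangle$ be the result of replacing each argument $u$ by
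$b_u$. Call the values $\bot$ and $0$ \emph{null}. That $u$ is not null is
expressed by a goal formula $\mathit{NZ}(u)$, namely $\exists\bar z.\,u\,\bar z$ or
$u\ne0$.

In each case below we select one or two atoms of $H$. For the unknown $Y$ of every
other atom, we include the clause $\forall\bar z.\,Y\,\bar z\To\false$, and for (i)
we interpret $Y$ as $\bot$.

\emph{Case 1: (S2) fails for an atom $B=X\,\bar u$.}
Let $B_0$ be $B$ with each argument $u\in\bar x$ replaced by $\false_u$. Put
$\Not=\lambda b.\,B\langle b\rangle$ and include the clauses
\[
B\langle\true\rangle\To\false,\qquad
\forall\bar y.\ B_0\wedge\mathit{NZ}(y)\To\false
\quad\text{for each $y\in\bar y$ occurring in $B$.}
\]
In any model, instantiate $\bar x$ with null values in the clause for $H$. This
gives values for $\bar y$ that make $B_0$ true, and those occurring in $B$ must be
null. So $B\langle\false\rangle$ is true, and (ii) follows.

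For (i), let $X$ hold of exactly the tuples that the displayed clauses do not
forbid. Let values for $\bar x$ be given. If all arguments of $B$ from $\bar x$
are null, choose $\bar y$ null. The resulting tuple is entirely null, and it is
not forbidden, since $B$ has a relational argument. Otherwise, choose each $y$
different from $\true_y$, as we may because $A$ has two elements. The resulting
tuple differs from that of $B\langle\true\rangle$ at a position from $\bar y$, and
from every instance of $B_0$ at a position from $\bar x$.

In the remaining cases (S2) holds and some relational variable $p$ occurs twice.
The atoms containing $p$ then have all their arguments in $\bar x$.

\emph{Case 2: $p$ occurs twice in one atom $B=X\,\bar u$.}
Let $\Not=\lambda b.\,B'$, where $B'$ is $B\langle\false\rangle$ except that one of
the positions of $p$ holds $b_p$. Include the clause $\Not\,\true\To\false$.
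Instantiating $\bar x$ with null values gives $\Not\,\false$, which proves (ii).
For (i), let $X$ hold of all but the one forbidden tuple. That tuple is not an
instance of $B$, because it has different entries at two positions of $p$.

\emph{Case 3: $p$ occurs in two atoms $B_1$ and $B_2$.}
Put $\Not=\lambda b.\,B_1\langle b\rangle$, and include the clauses
$B_1\langle\true\rangle\To\false$ and $B_2\langle\false\rangle\To\false$.
Instantiating $\bar x$ with null values gives $B_1\langle\false\rangle$, which
proves (ii). For (i), let each of the two unknowns hold of all but its one
forbidden tuple. Both atoms could fail together only if $p$ were both $\top$ and
$\bot$.

In every case the relations chosen for (i) are Boolean combinations of statements
that an argument equals $0$, $\bot$ or $\top$. They are therefore values of closed
terms, and belong to every Henkin frame.
\end{proof}

\begin{theorem}\label{thm:sharp}
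Let the background be the integers with linear arithmetic, and let $H$ be a head
with pairwise distinct unknowns that is not separated. Consider the finite systems
that consist of Horn clauses and one clause with head $H$.
\begin{enumerate}[(i)]
\item One of them has a standard model, but no monotone or continuous model.
\item From any closed formula $\Phi$, with negation allowed, one can compute such
a system that has a standard model iff $\Phi$ is true in the standard frame. Hence
neither standard satisfiability nor standard unsatisfiability of these systems is
semi-decidable.
\item One of them has a Henkin model over the integers, but no standard model.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $N_H$; negation belongs to neither $\sem M{o\to o}$ nor
$\sem C{o\to o}$.

For (ii), obtain a goal formula $\Phi'$ from $\Phi$ by replacing each
$\forall x.\,M$ with $\neg\exists x.\,\neg M$, and then each $\neg M$ with
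$\Not\,M$. By Lemma~\ref{lem:not}, the system $N_H\cup\{\Not\,\Phi'\To\false\}$ has
a model in a given Henkin frame iff $\Phi$ is true in that frame. This applies in
particular to $\mathcal S$. Multiplication is definable in $\mathcal S$, as the
least relation satisfying its recursion equations. So truth in second-order
arithmetic reduces to the standard satisfiability of these systems.

For (iii), the same system has a Henkin model iff $\Phi$ is true in some Henkin
frame over the integers. View such a frame as a many-sorted first-order structure
with application operations. A countable elementary substructure containing all
the integers satisfies extensionality and comprehension, so it is isomorphic to a
Henkin frame over the integers in which $\Phi$ is still true. The condition on
$\Phi$ is therefore $\Sigma^1_1$. Truth in second-order arithmetic is not
$\Sigma^1_1$, so Henkin and standard satisfiability differ for some $\Phi$. As
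$\mathcal S$ is a Henkin frame, they differ in the stated direction.
\end{proof}

\subsection{Finite structures}

In this subsection $\Sigma$ consists of finitely many relation symbols together
with a linear order, its successor relation and constants for its endpoints. The
constraints are the quantifier-free formulas. An \emph{ordered structure} is a
finite $\Sigma$-structure, with at least two elements, in which the order symbols
have their intended meanings. A system \emph{defines} the class of ordered
structures over which it has a standard model.

Put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The classes $j$-EXPTIME and
$j$-NEXPTIME are deterministic and nondeterministic time $\exp_j(n^{O(1)})$.

\begin{theorem}\label{thm:capture}
Let $k\ge1$.
\begin{enumerate}[(i)]
\item A finite system of order at most $k$ defines a class in $(k-1)$-NEXPTIME.
If the system is Horn, the class is in $(k-1)$-EXPTIME.
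\item Every isomorphism-closed class of ordered structures in $(k-1)$-NEXPTIME is
defined by a finite, finitary, separated system of order at most $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the structure have $n$ elements, and call a quantity \emph{small} if it is at
most $\exp_{k-1}(n^{O(1)})$. Small quantities are closed under products. By
induction on the sort, a sort of order $j$ has at most $\exp_{j-1}(n^{O(1)})$
elements in $\mathcal S$ and in $\mathcal M$. For $j\le k$ they can be listed in
small time, and a relation of order at most $k+1$ is given by a small table.

Every subterm of the system has a sort of order at most $k+1$. Given tables for
the unknowns, we can therefore tabulate the values of all subterms, for all values
of the bound variables, in small time. Guessing the tables and checking the clauses
gives the nondeterministic bound. For a Horn system we may work in $\mathcal M$ by
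Theorem~\ref{thm:invariance}. Iterating the clauses with non-empty heads from the
least valuation reaches their least model after a small number of rounds, and we
test the remaining clauses in that model. Part (ii) is proved in
Appendix~\ref{app:capture}.
\end{proof}

Suppose that every finite, finitary, separated system of order at most $k$ had a
finite Horn system of order at most $k$ that is satisfiable over the same
structures. Since words can be presented as ordered structures,
Theorem~\ref{thm:capture} would give
$(k-1)\text{-NEXPTIME}=(k-1)\text{-EXPTIME}$. Unless this collapse occurs, the
bound $k+1$ in Theorem~\ref{thm:program} is optimal, however much time is allowed
for the translation.

\section{Related work}\label{sec:related}

\paragraph{Higher-order constrained Horn clauses.}
Theorems~\ref{thm:invariance} and~\ref{thm:program} extend the reduction theorem
of \citet{cor17}, and the map $\U$ plays the part of the right adjoints in their
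Galois connections. The continuous semantics is studied by \citet{jochems20}. The
closest work is that of \citet{ow19}, who prove the Horn cases of
Theorem~\ref{thm:invariance} and Corollary~\ref{cor:re}. From them we take the
notion of a complete frame and the logical relation. What we add is the treatment
of several conclusions in Lemma~\ref{lem:transfer}, the elimination of disjunction,
and the classification of heads. \citet{jochems21} considers a coinductive variant
of the Horn problem, and observes that a dual argument relates its standard and
monotone readings. That setting still has one defining equation for each unknown.

\paragraph{Higher-order logic programming.}
The requirement that the relational arguments of a single head atom be distinct
variables is due to \citet{wadge91}. Condition (S1) extends it across a
disjunction, and Case~2 of Lemma~\ref{lem:not} is the situation that his
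restriction excludes. \citet{chrw13} enumerate compact elements in a proof
procedure for definite programs. In Section~\ref{sec:program} the enumeration is
carried out by the program itself, which also maintains a test for each element.
The rule \textsf{(Split)} is modelled on the case splitting of first-order model
generation \citep{mb88}.

\paragraph{Expressive power of higher-order Datalog.}
\citet{cnr19} show that definite programs of order $k$ capture $(k-1)$-EXPTIME on
ordered inputs, and the deterministic bound in Theorem~\ref{thm:capture} is
essentially theirs. Our appendix adapts their counters, which derive from
\citet{jones01}. \citet{cknr25} capture the nondeterministic classes using negation
and stable models, and point out the resulting trade-off between order and
nondeterminism on finite databases. Theorem~\ref{thm:capture} reaches these classes
with positive bodies and classical satisfiability. Theorem~\ref{thm:program} gives
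a trade-off of the same kind by an explicit translation that is also valid over
infinite structures.

\paragraph{Completeness for standard models.}
\citet{bs10} prove completeness with respect to standard models for a fragment of
simple type theory in which quantifiers range only over base types. They too use a
logical relation to build the model. Their fragment allows negation inside
arguments, which ours forbids. Ours allows quantification over relations of every
order.

\paragraph{Non-Horn constraints in verification.}
The constraint languages of \citet{bpr13} and \citet{utk21} have first-order
unknowns, so their existential and disjunctive heads raise no question of
separation. Theorem~\ref{thm:sharp} identifies a difficulty in lifting them to
higher order: a choice of witness or of disjunct cannot in general be allowed to
depend on a shared relational argument. Both languages also have well-foundedness
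constraints, which we have not considered.

\section{Conclusion and future work}\label{sec:conclusion}

For clauses over relational sorts with positive bodies, the agreement between the
standard, monotone and Henkin semantics does not require a single conclusion.
Among existentially quantified disjunctions of unknowns applied to variables, the
separated patterns are exactly those that can be added to Horn clauses without
losing it. For finite, finitary, separated systems, the reduction to a least fixed
point also survives, at the cost of one order.

Our classification does not cover heads with compound relational arguments, heads
that apply a bound variable, or sorts of functions that return individuals. It
would be interesting to locate the boundary in those settings. On the practical
side, $P_\Gamma$ is an ordinary logic program, so refinement type inference can be
run on it. We do not know how often this would succeed, and a type system that
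treats separated heads directly may be more useful.

\appendix
\section{Supplementary material for Section~\ref{sec:express}}\label{app:capture}

\subsection{Proof of Theorem~\ref{thm:capture}(ii)}

\paragraph{Padding.}
Let $K$ be the given class. Choose $d\ge1$ and a nondeterministic machine that
recognises $K$ within $\exp_{k-1}(n^d)$ steps on structures of size $n\ge2$.

From an ordered structure $A$ we define linearly ordered structures
$A_1,\ldots,A_k$, each carrying the input relations and a further unary relation
$D$. The universe of $A_1$ is $A^d$, ordered lexicographically. Here $D$ is the
diagonal, and the input relations are copied onto it. The universe of $A_{j+1}$ is
the power set of $A_j$, ordered as binary numbers, with $D$ and the input relations
copied onto the singletons. Then $A_k$ has $\exp_{k-1}(n^d)$ elements, and its
$D$-part is an ordered copy of $A$.

Consider the property of a finite linearly ordered structure that the machine
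accepts its $D$-part within as many steps as the structure has elements. This
property is in NP. By the theorem of \citet{fagin74}, every isomorphism-closed NP
property of finite structures is definable in existential second-order logic. So
there is a first-order sentence $\psi$, with additional relation symbols $\bar Z$,
such that
\[
A\in K\quad\text{iff}\quad A_k\models\exists\bar Z.\,\psi.
\]
We express the right-hand side by a finitary, separated system. By
Theorem~\ref{thm:invariance} we may work in the monotone frame over $A$, and all
steps $\up\bar c$ below are taken in that frame.

\paragraph{Auxiliary unknowns.}
We allow goal formulas to use \emph{auxiliary} unknowns. Each auxiliary $W$ comes
with one Horn clause whose head is $W$ applied to variables. The body may mention
$W$, earlier auxiliaries and the non-auxiliary unknowns. No other head mentions $W$. We
evaluate such formulas by giving the auxiliaries their successive least solutions,
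which depend monotonically on the non-auxiliary unknowns. This loses nothing:
replacing the auxiliaries in a monotone model by these least solutions can only
decrease them, and leaves a model.

\paragraph{Codes.}
For each $j\le k$ we construct a list of sorts of order at most $j$, and pairwise
incomparable tuples $\code i$ of monotone elements of these sorts, one for each
$i\in A_j$. We also construct the following goal formulas, independently of $A$:
\begin{enumerate}[(a)]
\item for each atomic or negated atomic formula over $A_j$, including equality, a
formula that has the same truth value when evaluated at codes;
\item a formula $\Ge(\bar x,\bar y)$ such that, for arbitrary $\bar x$,
$\Ge(\bar x,\code i)$ holds iff $\code i\le\bar x$;
\item for each goal formula $F(\bar y)$, possibly with further free variables,
formulas whose values are $\max_iF(\code i)$ and $\min_iF(\code i)$.
\end{enumerate}

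We first draw two consequences of (a)--(c) at a given level $j$. The code of a
tuple is the concatenation of the codes of its entries, and $\Ge$ extends to tuples
by conjunction. Define the \emph{rails} of a relation $Z$ on $A_j$ to be the
monotone relations
\[
Z^1=\bigvee_{\bar\imath\in Z}\up\code{\bar\imath},\qquad
Z^0=\bigvee_{\bar\imath\notin Z}\up\code{\bar\imath}.
\]
By incomparability, $Z^1$ holds of $\code{\bar\imath}$ iff $\bar\imath\in Z$, and
$Z^0$ holds of it iff $\bar\imath\notin Z$.

Let $\chi$ be a first-order formula over $A_j$ with additional relation symbols.
Translate its negation normal form into a goal formula $\chi^+$, using (a) for the
literals of $A_j$, using (c) for the quantifiers, and using variables $Z^1$ and
$Z^0$ for the positive and negative occurrences of each additional symbol $Z$. The
first consequence is that $\chi^+$, evaluated at codes and rails, has the truth
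value of $\chi$. The second is that the rails of the set defined by a formula
$\chi(i)$ are the values of the goal terms
\begin{equation}\label{eq:rails}
\lambda\bar x.\,\max_i\bigl(\Ge(\bar x,\code i)\wedge\chi^+(\code i)\bigr),
\qquad
\lambda\bar x.\,\max_i\bigl(\Ge(\bar x,\code i)\wedge(\neg\chi)^+(\code i)\bigr).
\end{equation}

\paragraph{The first level.}
A $d$-tuple of individuals is its own code, and (a) and (b) are given by
constraints. In (c), the maximum is $\exists\bar y.\,F$. The minimum is $W$ applied
to the first tuple, where $W$ has the clause
\[
F(\bar y)\wedge\bigl(\mathit{Last}(\bar y)\vee
\exists\bar y'.\,\mathit{Succ}(\bar y,\bar y')\wedge W\,\bar y'\bigr)
\To W\,\bar y.
\]
Here $\mathit{Last}$ and $\mathit{Succ}$ are constraints describing the last tuple
and the lexicographic successor. In this clause and those below, any further free
variables of $F$, other than unknowns, are passed unchanged as extra arguments of
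the auxiliary. All these clauses are universally closed.

\paragraph{From level $j$ to level $j+1$.}
The code of a subset of $A_j$ is its pair of rails, whose sorts have order at most
$j+1$. If two subsets differ at $i$, then each has a rail that is true of $\code i$
where the corresponding rail of the other is false. So the codes are incomparable.

The atomic formulas of $A_{j+1}$ are first-order properties of subsets of $A_j$,
and so the translation $\chi^+$ supplies (a). For (b), take
\[
\Ge(x^0x^1,y^0y^1)\;=\;\min_{i\in A_j}
\bigl((y^0\,\code i\wedge x^0\,\code i)\vee(y^1\,\code i\wedge x^1\,\code i)\bigr).
\]
This is correct because exactly one rail of a code is true of each $\code i$, and
a step $\up\code i$ lies below a monotone relation iff that relation is true of
$\code i$.

The empty set is first-order definable over $A_j$. So are the successor of a set
modulo $|A_{j+1}|$, and the property of being the full set. By \eqref{eq:rails} and
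the translation, we obtain pairs of terms $\mathit{Zero}$ and
$\mathit{Next}(\bar y)$, and a formula $\mathit{Last}(\bar y)$, that represent
these exactly on codes. Introduce auxiliaries with the clauses
\[
F(\bar y)\vee W\,\mathit{Next}(\bar y)\To W\,\bar y,\qquad
F(\bar y)\wedge\bigl(\mathit{Last}(\bar y)\vee W'\,\mathit{Next}(\bar y)\bigr)
\To W'\,\bar y.
\]
All domains are finite, so the least solutions are reached by finite iteration.
The value of an iterate at a code depends only on the value of the previous iterate
at the next code. Hence $W\,\mathit{Zero}$ and $W'\,\mathit{Zero}$ are the maximum
and the minimum required in (c).

\paragraph{The system.}
We now use level $k$. For each symbol $Z$ in $\bar Z$, take unknowns $Z^0$ and
$Z^1$ and the clause
\begin{equation}\label{eq:guess}
\forall\bar x\,\bar x'.\ \max_{\bar\imath}
\bigl(\Ge(\bar x,\code{\bar\imath})\wedge\Ge(\bar x',\code{\bar\imath})\bigr)
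\To Z^0\,\bar x\vee Z^1\,\bar x'.
\end{equation}
Add the clause $(\neg\psi)^+\To\false$ and the clauses of all the auxiliaries used.
The system is finite and finitary. It is separated because the lists $\bar x$ and
$\bar x'$ in \eqref{eq:guess} are disjoint. Every bound variable, and every
argument sort of an unknown, has order at most $k$. So the system has order at
most $k$.

If $A_k\models\psi$ for some relations $\bar Z$, then their rails, together with
the least solutions for the auxiliaries, form a monotone model. Conversely, take a
monotone model $\alpha$ in which the auxiliaries are least. For each symbol $Z$,
put $Z=\{\bar\imath\mid\alpha(Z^1)(\code{\bar\imath})=1\}$. Instantiating
\eqref{eq:guess} with $\bar x=\bar x'=\code{\bar\imath}$ shows that $\alpha(Z^0)$
holds of the code of every tuple outside $Z$. So the rails of $Z$ lie below
$\alpha(Z^0)$ and $\alpha(Z^1)$. If $\psi$ were false for these relations, then
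$(\neg\psi)^+$ would be true at their rails, and hence in $\alpha$, which is
impossible. Thus the system has a model over $A$ iff $A\in K$.\qed

\end{document}
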